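# Exact Column Generation with Nearly Linearly Many Columns for Arbitrary Real Costs and Well-Conditioned Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized column generation method for linear programs with $m$ rows, $n$ columns and a bounded feasible region. From a nondegenerate feasible basis it reaches exact primal and dual optimal solutions after $O(m(\chi+\log n)\log^4 n)$ pricing calls in expectation, each returning at most one column. Here $\chi$ measures, on a logarithmic scale, how close the initial and optimal solutions are to being degenerate. The costs are arbitrary real numbers. Pricing is a ratio test with random margins. Calculations on the generated columns are assumed exact and are not counted.

We obtain the bound $O(m\log^5 n)$ in two cases. The first is a nonnegative real matrix with slack columns, after a random relative perturbation of inverse polynomial size in a positive right-hand side. The second is a totally unimodular matrix with a polynomially bounded integer right-hand side, degenerate or not. In particular, two parties sharing the edges of an assignment problem with real costs can solve it exactly by exchanging a nearly linear expected number of edges.

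**Key words:** Column generation, interior point, volumetric barrier, randomized pricing, assignment problem.

## 1 INTRODUCTION

We consider the primal-dual pair

$$\min\{c^Tx : Ax=b,\ x\ge 0\}\quad (P),\qquad\qquad \max\{b^Ty : A^Ty\le c\}\quad (D),$$

where $A$ is a real $m\times n$ matrix with columns $a_j$, and $n>m$. We assume that the feasible region of $(P)$ is bounded, and that we know a basis $B^0$ whose basic solution $x^0$ is positive on $B^0$. For integer $A$ and $b$, both assumptions are removed in §6. The question is how many columns must be generated to solve $(P)$ exactly.

Andersen *et al.* (1999) generate columns while following the central path of a homogeneous model. Their analysis of the implemented method allows all $n$ columns to be generated. In their experiments a small multiple of $m$ was enough: one problem with 145 rows and over a million columns was solved with 768 of them.

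The published bounds that we know of either depend on the costs or are at least quadratic in $m$. The volumetric method of Vaidya (1996) needs $O(mL)$ columns, where the precision $L$ needed for an exact solution grows with the bit length of $c$. The reweighting algorithm of Clarkson (1995) is independent of the data, but it draws $O(m\log n)$ samples of order $m^2$ columns each. Dadush *et al.* (2026) need $O(m^2\log(m/\delta))$ separation calls, where the condition measure $\delta$ depends on both $A$ and $c$. The algorithms of Tardos (1986) and Vavasis and Ye (1996), and the recent strongly polynomial algorithms (see Li *et al.* (2026)), are independent of $c$ but work with all the columns. For the assignment problem, Blikstad *et al.* (2022) obtain a nearly linear bound when the costs are polynomially bounded integers.

We prove a bound that is linear in $m$ and does not involve the size or precision of the costs. For feasible $x$, let

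$$v(x):=\max_{|B|=m}\ |\det A_B|\prod_{j\in B}x_j ,$$

and let $v_{\max}$ be the largest value of $v$ on the feasible region. Fix an optimal solution $x^*$ and define

$$\chi:=\frac1m\ln\frac{v_{\max}}{\min\{v(x^0),\,v(x^*)\}}. \tag{1.1}$$

This number is finite when the support of $x^*$ contains a basis. It is invariant under row operations and positive column scalings, and the costs affect it only by selecting $x^*$. For a set-partitioning relaxation in which $x^0$ and $x^*$ are basic, with all basic variables at least $n^{-O(1)}$, we have $\chi=O(\log n)$.

Our main result, Theorem 5.1, is that $O(m(\chi+\log n)\log^4n)$ pricing calls suffice in expectation. A pricing call is one scan of the columns and returns at most one of them. We assume that calculations involving only the generated columns are exact, and we do not bound their arithmetic cost.

Several ingredients are borrowed. The barrier is Vaidya's volumetric barrier, with weights chosen by maximization as in Lee and Sidford (2019). We penalize the weights differently, so that a column has weight zero until it crosses a random threshold. Memoryless random perturbations were used to limit the number of changes in a solution by Kalai and Vempala (2005), and regularization along a monotone family of problems was used by Jambulapati *et al.* (2022). The ratio test is related to the in-out separation of Ben-Ameur and Neto (2007). The proof of Lemma 4.2 is the classical dyadic argument of Rademacher and Menshov. The new point is that the number of columns that *ever* carry weight, along the entire infinite path, obeys the bound above.

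The barrier is introduced in §2 and the algorithm in §3. The generated columns are counted in §4, and the main theorem follows in §5. Applications are given in §6. In §7 we show that pricing by least reduced cost cannot achieve the same bound. Conclusions are in §8.

**Notation:** We write $N=\{1,\dots,n\}$ and $\|u\|_H=\sqrt{u^THu}$, and $e$ is a vector of ones. Every index set $J\subseteq N$ contains $B^0$. We use

$$\psi(t):=t-\ln(1+t)\ \ge\ \frac{t^2}{2(1+|t|)}\qquad (t>-1). \tag{1.2}$$

## 2 A SPARSE BARRIER AND A PROXIMITY MEASURE

Fix thresholds $\theta_j\in[\frac12,1]$, an index set $J$ and a cost vector $g\in\mathbb R^n$. Let $s=g-A^Ty$. If $s_J>0$ and $w\ge0$ is supported on $J$, define

$$H(s,w):=\sum_{j\in J}\frac{w_j}{s_j^2}a_ja_j^T,$$

$$L_g(y,w):=-b^Ty+\tfrac12\ln\det H(s,w)-\tfrac12\theta^Tw-\tfrac14\|w\|^2 .$$

Suppose that $H=H(s,w)$ is nonsingular. The *proximity* of a constraint $a^Ty\le\gamma$ is $\|a\|_{H^{-1}}^2/(\gamma-a^Ty)^2$ if its slack is positive, and $\infty$ otherwise. For every $j\in N$, let $\rho_j$ be the proximity of $a_j^Ty\le g_j$. For $j\in J$ put

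$$\sigma_j:=w_j\rho_j,\qquad x_j:=\sigma_j/s_j,$$

and put $\sigma_j=x_j=0$ outside $J$. The $\sigma_j$ are the diagonal entries of an orthogonal projection of rank $m$.

We call $(y,w)$ a *center* of $(J,g)$ if

$$w_j=\max\{0,\rho_j-\theta_j\}\quad(j\in J),\qquad Ax=b. \tag{2.1}$$

Its *value* is $L_g(y,w)$. At a center, for $j\in J$,

$$\sum_i\sigma_i=m,\qquad w_j^2\le\sigma_j\le1,\qquad \sigma_j\ge w_j/2,\qquad \rho_j\le\theta_j+w_j\le2. \tag{2.2}$$

A center remains a center when columns with $\rho_j\le\theta_j$ are added to $J$ with weight zero.

**Lemma 2.1** *Let $p,p'\ge0$ have the same support, and let $M=\sum_jp_ja_ja_j^T$ be nonsingular. Then, with the last sum taken over the support,*

$$\ln\det\sum_jp'_ja_ja_j^T\ \ge\ \ln\det M+\sum_j p_j\,a_j^TM^{-1}a_j\,\ln\frac{p'_j}{p_j}.$$

**Proof:** By the Cauchy–Binet formula, the numbers $(\det A_B)^2\prod_{j\in B}p_j/\det M$ form a probability distribution on bases. The probability that $j\in B$ is $p_j\,\partial\ln\det M/\partial p_j=p_ja_j^TM^{-1}a_j$. The ratio of the two determinants is the expectation of $\prod_{j\in B}p'_j/p_j$. Now apply Jensen's inequality. □

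**Lemma 2.2** *Let $(y,w)$ be a center of $(J,g)$ with value $\Psi$.*

1. *If $w'\ge0$ is supported on $J$ and $H^{-1}H(s,w')$ has eigenvalues $\lambda_i>0$, then*
$$L_g(y,w')\le\Psi-\tfrac14\|w'-w\|^2-\tfrac12\sum_i\psi(\lambda_i-1).$$
2. *If $s'=g'-A^Ty'$ is positive on $J$, then*
$$L_{g'}(y',w)\ge\Psi-x^T(g'-g)+\sum_{j\in J}\sigma_j\,\psi(s'_j/s_j-1).$$

**Proof:** We have $\sum_i(\lambda_i-1)=\sum_{j\in J}\rho_j(w'_j-w_j)$. Hence the left side in part 1 equals the right side plus

$$\tfrac12\sum_{j\in J}(\rho_j-\theta_j-w_j)(w'_j-w_j),$$

and each term of this sum is nonpositive by (2.1).

For part 2, Lemma 2.1 gives

$$L_{g'}(y',w)\ge\Psi-b^T(y'-y)-\sum_{j\in J}\sigma_j\ln(s'_j/s_j).$$

Since $Ax=b$, we have $-b^T(y'-y)=\sum_{j\in J}\sigma_j(s'_j/s_j-1)-x^T(g'-g)$. □

Raising costs or deleting columns lowers the value. The next lemma shows that the size of this decrease controls the movement of the center.

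**Lemma 2.3** *Let $J'\subseteq J$, and let $g'\ge g$ on $J'$. Let $(y,w)$ and $(y',w')$ be centers of $(J,g)$ and $(J',g')$, with values $\Psi,\Psi'$ and matrices $H,H'$. Then*

$$\|w-w'\|^2\le4(\Psi-\Psi'). \tag{2.3}$$

*If $\Psi-\Psi'\le\epsilon^2$ with $0<\epsilon\le1/100$, then in addition:*

1. *$\exp(-9\epsilon)H\preceq H'\preceq\exp(9\epsilon)H$, and both $\|y-y'\|_H$ and $\|y-y'\|_{H'}$ are at most $3\epsilon$.*
2. *If a fixed constraint $a^Ty\le\gamma$ has proximity at most $2$ at either center, then its two proximities differ by at most $40\epsilon$.*

**Proof:** We have

$$\Psi'\ \le\ L_{g'}(y,w')\ \le\ L_g(y,w')\ \le\ \Psi. \tag{2.4}$$

The first inequality is Lemma 2.2(2) at $(y',w')$. The second holds because $H_1:=H(g'-A^Ty,w')\preceq H_2:=H(s,w')$. The third is Lemma 2.2(1) at $(y,w)$, which also gives (2.3).

Now suppose $\Psi-\Psi'\le\epsilon^2$, so that each gap in (2.4) is at most $\epsilon^2$. Put $r=\|y-y'\|_{H'}$ and $u_j=a_j^T(y'-y)/s'_j$ for $j\in J'$. Then $\sum_jw'_ju_j^2=r^2$, and $|u_j|\le\sqrt2\,r$ by (2.2). The first gap gives

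$$\epsilon^2\ \ge\ \sum_{j\in J'}\sigma'_j\psi(u_j)\ \ge\ \frac{r^2}{4(1+\sqrt2\,r)} .$$

Hence $r\le2.1\epsilon$ and $|u_j|\le3\epsilon$, so $H_1$ and $H'$ agree within a factor $\exp(6.1\epsilon)$.

The second gap gives $\det H_2\le\exp(2\epsilon^2)\det H_1$. Since $H_1\preceq H_2$, it follows that $H_2\preceq\exp(2\epsilon^2)H_1$.

The third gap gives $\psi(\lambda-1)\le2\epsilon^2$ for each eigenvalue $\lambda$ of $H^{-1}H_2$, so $|\ln\lambda|\le2.2\epsilon$. Together these estimates prove part 1.

If the proximity is at most 2 at one center, then passing to the other multiplies the slack by a factor within $1\pm3\sqrt2\,\epsilon$. The proximity therefore changes by a factor within $\exp(\pm18\epsilon)$, and $2(\exp(18\epsilon)-1)\le40\epsilon$. □

**Lemma 2.4** *Each pair $(J,g)$ has a unique center. Its value $\Psi_J(g)$ is continuous in $g$. Replacing $g$ by $g-A^Tz$ leaves $s$ and $w$ unchanged, and*

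$$\Psi_J(g-A^Tz)=\Psi_J(g)+b^Tz. \tag{2.5}$$

**Proof:** The feasible region of $(P)$ is nonempty and bounded, so some $y$ has $A^Ty<0$. Hence no column is zero, and $Y=\{y:s_J>0\}$ is nonempty.

For $y\in Y$, the function $L_g(y,\cdot)$ is strictly concave. It tends to $-\infty$ as $\|w\|\to\infty$ or as $H$ becomes singular. Its unique maximizer over $w\ge0$ satisfies the first condition in (2.1). For $y$ in a small neighborhood, these maximizers stay in a compact set on which $H$ is nonsingular. A maximum of a continuously differentiable function over a compact set is differentiable wherever the maximizer is unique, with gradient equal to the partial gradient at that maximizer (Danskin, 1966). Thus $\Phi(y)=\max_wL_g(y,w)$ has gradient $Ax-b$.

Taking $w_J=e$ gives

$$\Phi(y)\ge L_g(y,e)\ge\sum_{j\in B^0}(x^0_js_j-\ln s_j)-\text{const},$$

so $\Phi$ has bounded sublevel sets. Each $j\in J$ belongs to a basis in $J$, so $L_g(y,e)\to\infty$ if $y$ stays bounded and $s_j\to0$. Therefore $\Phi$ has a minimizer in $Y$, and this gives a center.

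By (2.3), two centers of the same pair have the same value and weights. Letting $\epsilon\to0$ in Lemma 2.3 shows that they have the same $y$.

Both parts of Lemma 2.2 together give $\Psi_J(g')\ge\Psi_J(g)-x^T(g'-g)$. Hence $\Psi_J$ is a finite convex function, and so is continuous. The last claim follows on replacing $y$ by $y-z$. □

## 3 A COLUMN GENERATION METHOD

### 3.1 Overview

Set

$$K=1+\lceil\log_2n\rceil,\qquad \delta=\frac1{2K},\qquad \epsilon=\frac{\delta}{40}.$$

The thresholds are drawn once, independently:

$$\theta_j=1-\delta k_j,\qquad k_j\in\{0,\dots,K\},\qquad \Pr[k_j\ge k]=2^{-k}\quad(0\le k\le K). \tag{3.1}$$

At the current center, the *margin* of column $j$ is

$$\mu_j:=\|a_j\|_{H^{-1}}\big/\sqrt{\theta_j-\delta}.$$

Thus $s_j\ge\mu_j$ means $\rho_j\le\theta_j-\delta$.

Let $d_j=0$ for $j\in B^0$ and $d_j=1$ otherwise. Up to a vector in the row space of $A$, the algorithm uses the homogenized costs $g=\phi d+\tau c$. It first lowers $\phi$ to zero with $\tau=0$, and then raises $\tau$.

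**Algorithm 3.1**

1. Set $J=B^0$ and $\tau=0$, and compute the center of $(J,0)$. Let $\phi\ge0$ be the smallest number with $\phi-a_j^Ty\ge\mu_j$ for all $j\notin J$. Set $g=\phi d$.
2. If $\phi>0$, set $q=-d$ and $t_{\max}=\phi$. If $\phi=0$, solve $(P)$ restricted to $J$, obtaining an optimal pair $(\hat x,\hat y)$, and set $q=c-A^T\hat y$ and $t_{\max}=\infty$.
3. Let $\bar t=\sup\{t\in[0,t_{\max}]:|\Psi_J(g+tq)-\Psi_J(g)|\le\epsilon^2\}$.
4. *(Pricing.)* If $\phi=0$ and $q\ge0$, STOP and return $(\hat x,\hat y)$. Otherwise find $j^*\notin J$ minimizing
$$t_j:=\inf\{t\ge0: s_j+tq_j\le\mu_j\}.$$
Take $t_{j^*}=\infty$ if no column qualifies.
5. Let $t=\min\{\bar t,t_{j^*}\}$ and replace $g$ by $g+tq$. If $\phi>0$, decrease $\phi$ by $t$; otherwise increase $\tau$ by $t$. Compute the center of $(J,g)$.
6. If $t=t_{j^*}$, add $j^*$ to $J$. Return to Step 2.

The vector $g$ is stored as $\phi d+\tau c-A^Tz$. Columns outside $J$ are read only in Steps 1 and 4, and we count each execution of these steps as one pricing call. Given $H^{-1}$, a column with $k$ nonzeros is priced in $O(k^2)$ operations.

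The step $t$ is always finite. This is clear when $\phi>0$. When $\phi=0$ and the algorithm does not stop, some $j\notin J$ has $q_j<0$, so $t_j<\infty$. If the algorithm stops, then $\hat y$ is feasible in $(D)$ and the returned pair is optimal.

### 3.2 The iterates are centers of the full problem

**Lemma 3.1** *At each visit to Step 2, the current point is the center of $(J,g)$ and $\rho_j\le\theta_j$ for all $j\notin J$. It is therefore also the center of $(N,g)$. When a column $j$ is added, $\theta_j-2\delta\le\rho_j\le\theta_j$.*

**Proof:** The first claim holds after Step 1, because $g$ vanishes on $B^0$. Assume that it holds at the start of an iteration. Continuity gives $\bar t>0$. So if $t=0$, then $t_{j^*}=0$, the center does not move, and $\theta_{j^*}-\delta\le\rho_{j^*}\le\theta_{j^*}$.

Suppose $t>0$. For every $j\notin J$ we have $s_j+tq_j\ge\mu_j$, with equality for the column to be added, if there is one. Thus the constraint $a_j^Ty\le g_j+tq_j$ has proximity at most $\theta_j-\delta$ at the old center, again with equality for that column.

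The vector $q$ has one sign on $J$. By Lemma 2.3, $\Psi_J(g+tq)$ is monotone in $t$, so the old and new values differ by at most $\epsilon^2$. By part 2 of that lemma, recentering changes each of these proximities by at most $40\epsilon=\delta$. The added column receives weight zero and does not move the center. □

## 4 COUNTING THE GENERATED COLUMNS

Assume $\chi<\infty$. Fix an optimal solution $y^*$ of $(D)$ and put $c^*=c-A^Ty^*\ge0$. Up to the row space of $A$, every cost vector used by the algorithm belongs to

$$\mathcal G:=\{\phi d:\phi\ge0\}\cup\{\tau c^*:\tau\ge0\}.$$

This set does not depend on the thresholds. Each of its two rays is totally ordered componentwise.

Call column $j$ *heavy* if $w_j>\epsilon/4$ at the center of $(N,g)$ for some $g\in\mathcal G$. The count has three steps:

- The values $\Psi_N(g)$, $g\in\mathcal G$, lie in a short interval (§4.1).
- Consequently there are few heavy columns, whatever the thresholds (§4.2).
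- Up to a small additive term, a column is at most 16 times as likely to be generated as to be heavy (§4.3).

### 4.1 The range of the barrier value

**Lemma 4.1** *The values $\Psi_N(g)$, $g\in\mathcal G$, lie in an interval of length*

$$R:=m(\chi+\ln n+2).$$

**Proof:** Each $g\in\mathcal G$ is nonnegative, so $\Psi_N(g)\le\Psi_N(0)$ by Lemma 2.3. At the center of $(N,0)$ we have $-b^Ty=x^Ts=m$, and hence $\Psi_N(0)\le m+\frac12\ln\det H$.

Apply Lemma 2.1 with $p_j=w_j/s_j^2$ and $p'_j=x_j^2$. On the support, $p'_j/p_j=\sigma_j\rho_j\ge\sigma_j/2$. Since $\sum_j\sigma_j\ln\sigma_j\ge m\ln(m/n)$,

$$\ln\det\sum_jx_j^2a_ja_j^T\ \ge\ \ln\det H-m\ln(2n).$$

The determinant on the left is at most $n^mv_{\max}^2$ by the Cauchy–Binet formula. Therefore

$$\Psi_N(0)\le\ln v_{\max}+m(\ln n+2).$$

For the lower bound, take $\bar x=x^0$ on the first ray and $\bar x=x^*$ on the second, so that $g^T\bar x=0$. Let $B$ attain $v(\bar x)$, and let $e_B$ be its indicator vector. At the center of $(N,g)$ we have $-b^Ty=\bar x^Ts$. Lemma 2.2(1) gives

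$$\Psi_N(g)\ge L_g(y,e_B)\ge\sum_{j\in B}(\bar x_js_j-\ln s_j)+\ln|\det A_B|-\tfrac34m\ge\ln v(\bar x),$$

where we used $\bar x_js_j-\ln s_j\ge1+\ln\bar x_j$. The claim follows from (1.1). □

### 4.2 Heavy columns

**Lemma 4.2** *For every choice of thresholds, there are $O(m(\chi+\log n)\log^4n)$ heavy columns.*

**Proof:** Split each ray of $\mathcal G$ into at most $\lceil R/m\rceil$ parts, on each of which $\Psi_N$ lies in an interval of length $m$. It suffices to show that each part makes $O(m\log^4n)$ columns heavy.

Fix one part, and put $h=\epsilon/4$ and $T=\lceil\log_2(16m/h^2)\rceil$. For $k=0,\dots,T$, divide its interval into $2^k$ dyadic subintervals. For each subinterval containing the value of a center in this part, select one such center.

Let $w$ be the weight vector of any center in the part. Let $w^{(k)}$ be the selected weight vector in its subinterval of level $k$. By (2.3),

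$$\|w^{(k)}-w^{(k-1)}\|^2\le8m2^{-k},\qquad \|w-w^{(T)}\|^2\le4m2^{-T}\le h^2/4 .$$

As $w$ varies, $w^{(k)}-w^{(k-1)}$ takes at most $2^k$ values. Let $u^{(k)}$ be the componentwise maximum of their absolute values. Then $\|u^{(k)}\|^2\le8m$. Also $\|w^{(0)}\|^2\le m$ by (2.2). So the single vector $u=w^{(0)}+\sum_{k=1}^Tu^{(k)}$ satisfies

$$\|u\|\le(1+3T)\sqrt m,\qquad w_j\le u_j+h/2$$

for all $j$ and all centers in the part.

If $w_j>h$ at any of these centers, then $u_j>h/2$. This holds for at most $4m(1+3T)^2/h^2$ indices. Both $T$ and $1/h$ are $O(\log n)$. □

### 4.3 Deleting a column of small weight

**Lemma 4.3** *Let $j\notin B^0$, and suppose $w_j\le\epsilon/4$ at the center $(y,w)$ of $(N,g)$. Then column $j$ has proximity at most $\theta_j+\frac32\delta$ at the center $(y',w')$ of $(N\setminus\{j\},g)$.*

**Proof:** Let $\Psi$ and $\Psi'$ be the two values. We show that $\Psi-\Psi'\le\epsilon^2$.

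Let $\tilde w$ be $w$ with its $j$th component set to zero. We have $\sigma_j=w_j(\theta_j+w_j)\le1.01w_j\le0.002$ and $\det H(s,\tilde w)=(1-\sigma_j)\det H$. Therefore

$$L_g(y,\tilde w)=\Psi-\tfrac12\psi(-\sigma_j)-\tfrac14w_j^2\ \ge\ \Psi-\tfrac12\sigma_j^2-\tfrac14w_j^2. \tag{4.1}$$

Let $\tilde\sigma$ be the vector $\sigma$ computed at $(y,\tilde w)$. Then $\tilde\sigma_j=0$, $\tilde\sigma_i\ge\sigma_i$ for $i\ne j$, and both vectors sum to $m$. Hence $\|\tilde\sigma-\sigma\|_1=2\sigma_j$.

Put $r=\|y'-y\|_H$ and $u_i=a_i^T(y-y')/s_i$. Then

$$|u_i|\le\sqrt2\,r,\qquad \sum_{i\ne j}w_iu_i^2\ge(1-\sigma_j)r^2,\qquad -b^T(y'-y)=\sum_i\sigma_iu_i .$$

Lemma 2.2(1) at $(y',w')$, followed by Lemma 2.1, gives

$$\begin{aligned}\Psi'\ \ge\ L_g(y',\tilde w)&\ \ge\ L_g(y,\tilde w)+\sum_i(\sigma_i-\tilde\sigma_i)u_i+\sum_{i\ne j}\tilde\sigma_i\psi(u_i)\\&\ \ge\ L_g(y,\tilde w)-3\sigma_jr+\frac{(1-\sigma_j)r^2}{4(1+\sqrt2\,r)}.\end{aligned}$$

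If $r\le0.1$, the last two terms sum to at least $0.2r^2-3\sigma_jr\ge-12\sigma_j^2$. If $r\ge0.1$, they sum to at least $(0.02-3\sigma_j)r\ge0$. With (4.1), we obtain

$$\Psi-\Psi'\le12.5\,\sigma_j^2+\tfrac14w_j^2\le16w_j^2\le\epsilon^2 .$$

By Lemma 2.3(2), the new proximity is at most $\rho_j+\delta\le\theta_j+\epsilon/4+\delta$. □

**Lemma 4.4** *For each $j\notin B^0$,*

$$\Pr[\,j\text{ is generated}\,]\le16\Pr[\,j\text{ is heavy}\,]+4/n .$$

**Proof:** Let $r_j\in[0,\infty]$ be the supremum, over $g\in\mathcal G$, of the proximity of column $j$ at the center of $(N\setminus\{j\},g)$. This number depends only on the other thresholds, so it is independent of $\theta_j$.

Suppose $j$ is generated. By Lemma 3.1, the center at that moment is also the center of $(N\setminus\{j\},g)$, and so $\theta_j\le r_j+2\delta$. On the other hand, if $\theta_j\le r_j-2\delta$, then $j$ is heavy by Lemma 4.3.

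For every integer $k$, (3.1) gives

$$\Pr[k_j\ge k]\le16\Pr[k_j\ge k+4]+8\cdot2^{-K}.$$

Indeed, the first term on the right suffices if $k+4\le K$, and the second suffices otherwise. Conditioning on $r_j$, we conclude that

$$\Pr[\theta_j\le r_j+2\delta]\le16\Pr[\theta_j\le r_j-2\delta]+8\cdot2^{-K}.$$

Finally, $8\cdot2^{-K}\le4/n$. □

## 5 GLOBAL CONVERGENCE

It remains to count the iterations that generate no column.

**Theorem 5.1** *Let $A$, $b$ and $c$ be real. Suppose that $(P)$ has a bounded feasible region, that a nondegenerate feasible basis $B^0$ is given, and that $\chi<\infty$. With exact calculations, Algorithm 3.1 always terminates with optimal solutions of $(P)$ and $(D)$. The expected number of pricing calls, and hence of generated columns, is*

$$O\big(m(\chi+\log n)\log^4n\big).$$

**Proof:** By Lemmas 4.2 and 4.4, the expected number of iterations that add a column satisfies the bound. There is one pricing call in Step 1, at most one iteration in which $\phi$ reaches zero, and at most one that stops.

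In every other iteration, $t=\bar t<t_{\max}$, so $\Psi_J$ changes by exactly $\epsilon^2$. By Lemma 3.1, $\Psi_J=\Psi_N$ at both ends of the step.

If $\phi>0$, such a step raises $\Psi_N(\phi d)$ by $\epsilon^2$. If $\phi=0$, then $q=c^*-A^T(\hat y-y^*)$, and (2.5) gives

$$-\epsilon^2=\Psi_N(g+tq)-\Psi_N(g)=\Psi_N((\tau+t)c^*)-\Psi_N(\tau c^*)+t\,b^T(\hat y-y^*).$$

Restricting $(P)$ cannot lower its optimal value, so the last term is nonnegative. Thus $\Psi_N(\tau c^*)$ falls by at least $\epsilon^2$.

The function $\Psi_N$ is monotone on each ray of $\mathcal G$. By Lemma 4.1, there are at most $2R/\epsilon^2=O(m(\chi+\log n)\log^2n)$ such steps. At most $n$ iterations add a column, so the algorithm terminates. □

## 6 BOUNDING THE CONDITION NUMBER

A small random change of $b$ controls $\chi$ for all cost vectors at once.

**Lemma 6.1** *Let $\tilde b$ be uniform in a cube of side $\eta$ throughout which $Ax=\tilde b$, $x\ge0$, has a feasible basis. Suppose that $|\det A_B|\le\Delta$ for all bases, and that all entries of all basic feasible solutions are at most $U$. Let $v_{\min}$ be the least value of $|\det A_B|\prod_{j\in B}x_j$ over the feasible bases. Then $v_{\min}>0$ almost surely, and*

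$$\mathbb E\ln(1/v_{\min})\le2m\ln\big(2n\sqrt U/\eta\big)+\ln\Delta+2 .$$

**Proof:** Fix $B$ and $t>0$, and substitute $\tilde b=A_Bx$. The probability that $B$ is feasible with $|\det A_B|\prod_jx_j\le t$ is at most

$$\frac{|\det A_B|}{\eta^m}\int_{[0,U]^m}\left(\frac{t}{|\det A_B|\prod_jx_j}\right)^{1/2}dx\ \le\ \sqrt{t\Delta}\,\big(2\sqrt U/\eta\big)^m .$$

Summing over bases gives $\Pr[v_{\min}\le t]\le Z\sqrt t$, where $Z=\sqrt\Delta\,(2n\sqrt U/\eta)^m$. Hence $\Pr[\ln(1/v_{\min})\ge2\ln Z+u]\le\exp(-u/2)$. Integrate over $u\ge0$. □

### 6.1 Real data with a perturbed right-hand side

The next result covers packing problems, and set-partitioning relaxations with penalized slack variables. Neither $A$ nor $c$ is perturbed.

**Theorem 6.1** *Let $A\ge0$ be real, with no zero column and with the identity as a submatrix. Let $b>0$ and $c$ be real. Multiply each $b_i$ by an independent uniform factor in $[1,1+\eta]$, where $0<\eta\le1$. Started from the identity basis, Algorithm 3.1 solves the perturbed problem exactly with $O(m\log(n/\eta)\log^4n)$ expected pricing calls.*

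**Proof:** Since $\chi$ is invariant under scaling, in estimating it we may assume that $b=e$ and $\|a_j\|_1=1$. Then $|\det A_B|\le1$, and every feasible point has $e^Tx\le2m$. Thus $v_{\max}\le(2m)^m$. Take $x^*$ basic. Lemma 6.1 gives $\mathbb E\chi=O(\log(n/\eta))$, and Theorem 5.1 applies. □

### 6.2 Integer constraints with real costs

For integer constraints the perturbation can be removed at the end. We need neither nondegeneracy, nor a bounded feasible region, nor a starting basis.

**Theorem 6.2** *Let $A$ and $b$ be integral, with all subdeterminants of $A$ at most $\Delta\ge1$ in absolute value. Let $c$ be real, and suppose that $(P)$ has an optimal solution. Algorithm 3.1, applied to an auxiliary problem, yields exact optimal solutions of $(P)$ and $(D)$ with*

$$O\big(m\,\log\!\big(n\Delta(1+\|b\|_1)\big)\,\log^4n\big)$$

*expected pricing calls, after one scan to find $\|c\|_\infty$.*

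**Proof:** Change the signs of rows so that $b\ge0$. Append the $m$ unit columns, each with cost $M=1+m\Delta\|c\|_\infty$. By Cramer's rule, $(D)$ has an optimal solution with $\|y\|_\infty<M$. So the extended problem has the same optimal value, and the new variables vanish in all its optimal solutions.

Let $\tilde b=b+\zeta$, with $\zeta$ uniform in $(0,\eta)^m$ and $\eta=1/(m\Delta)$. For a basis matrix $G$ of $[A\ I]$, the vector $|\det G|\,G^{-1}b$ is integral. Each entry of $|\det G|\,G^{-1}\zeta$ has absolute value below $m\Delta\eta=1$. Hence every basis feasible for $\tilde b$ is feasible for $b$.

With right-hand side $\tilde b$, the extended problem is primal and dual feasible. Each of its basic feasible solutions satisfies $e^Tx\le U-1$, where $U=1+m\Delta(1+\|b\|_1)$. Add the row $e^Tx+x_0=U$, with a new variable $x_0\ge0$ of cost zero. This is the auxiliary problem. Its feasible region is bounded, and the $m+1$ appended columns form a nondegenerate feasible basis.

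Its basis determinants are at most $(m+1)\Delta$, so $v_{\max}\le(m+1)\Delta U^{m+1}$. Both its initial solution and one of its optimal solutions consist of a basic feasible solution for $[A\ I]$ together with $x_0\ge1$. Lemma 6.1, applied to $[A\ I]$, therefore gives

$$\mathbb E\chi=O\big(\log(n\Delta(1+\|b\|_1))\big).$$

Theorem 5.1 now bounds the number of pricing calls.

Let $\tilde x$ and $(y,y_0)$ be the output. Some optimal solution has $x_0>0$, so $y_0=0$. By Carathéodory's theorem, $\tilde b$ is a nonnegative combination of independent columns of $[A\ I]$ from the support of $\tilde x$. Almost surely these columns form a basis. They have zero reduced cost at $y$, and the basis is feasible for $b$. Its basic solution for $b$, together with $y$, is the required optimal pair. □

For totally unimodular $A$ and $\|b\|_1\le n^{O(1)}$, the bound is $O(m\log^5n)$. This includes transportation and uncapacitated minimum cost flow problems with polynomially bounded integer demands. An optimal solution can need $\Omega(m)$ columns, so the bound is optimal up to the factor $\log^5n$.

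The algorithm learns essentially nothing about the problem beyond the columns that pricing returns. This gives a communication bound.

**Corollary 6.1** *Two parties share the edges of a simple bipartite graph with $m$ vertices that has a perfect matching. The edges have arbitrary real costs. With shared randomness and unrestricted local computation, the parties can find a minimum cost perfect matching by exchanging $O(m\log^5m)$ messages in expectation. Each message consists of at most one edge cost and $O(\log m)$ further bits.*

**Proof:** Use Theorem 6.2 with $\Delta=1$, $b=e$ and $n\le m^2$. The parties first exchange their numbers of edges and their costs of largest absolute value. Both then maintain $J$ and perform all calculations on it. In each pricing call, each party sends its best edge with its cost and its integer $k_j$, and says whether it has an edge with $q_j<0$. This determines the outcome of the call. □

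## 7 COMPARISON WITH REDUCED COST PRICING

Theorem 5.1 depends on the pricing rule. If pricing returns a column of least reduced cost, no choice of query points gives a comparable bound. The proof is a standard argument with hidden digits.

**Theorem 7.1** *For each $\ell\ge3$ there is a distribution over problems with $m=2$, $n=2\ell$ and $\chi=O(\log n)$ that has the following property. Suppose a method learns the costs outside $B^0$ only by submitting vectors $y$ and receiving a column of least reduced cost, with ties broken by index. If it makes at most $\ell-2$ calls, then it finds the optimal value with probability at most $1/2$, even if it is randomized.*

**Proof:** Let $Q=12\ell^2$, and choose $z$ uniformly from $\{0,\dots,Q^\ell-1\}$. Let $z_i$ be $z$ rounded down to a multiple of $Q^i$. For $k=1,\dots,\ell$, the two columns of *level* $k$ are $(\pm k,1)^T$, with costs

$$\pm kz_{k-1}+k(Q^{k-1}-1).$$

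Take $b=(1,2)^T$, and let $B^0$ consist of the columns of level $\ell$.

At $y=(z,0)^T$, the reduced costs of level $k$ lie in $[0,2kQ^{k-1}]$, and they vanish for $k=1$. So the optimal value is $z$, attained with weights $3/2$ and $1/2$ on level 1. We have $v_{\max}\le2\ell$ and $v(x^0),v(x^*)\ge3/2$, so $\chi=O(\log n)$.

If a column of level $k<\ell$ has least reduced cost at $y$, then comparison with level $k+1$ shows that $|y_1-z|\le2\ell Q^k$.

Consider a simulated run in which call $i$ is answered using only the levels $k\ge\ell-i$. Its $i$th query depends on $z$ only through $z_{\ell-i}$. The true run can first depart from it at call $i$ only if $|y_1-z|\le2\ell Q^{\ell-i-1}$. This event has probability at most $5\ell/Q$.

After $\ell-2$ calls, the simulated output depends on $z$ only through $z_1$. It therefore equals $z$ with probability at most $1/Q$. The total probability of success is at most $(5\ell^2+1)/Q\le1/2$. □

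On these problems Algorithm 3.1 makes $O(\log^5n)$ pricing calls in expectation.

## 8 CONCLUSIONS

When $\chi=O(\log n)$, a bounded linear program with a nondegenerate starting basis can be solved exactly by generating $O(m\log^5n)$ columns in expectation, whatever its real costs. Up to logarithmic factors, this is the growth that Andersen *et al.* (1999) observed. Our method differs from theirs and our constants are large, so the result does not predict their column counts.

Two limitations remain. First, we have not bounded the arithmetic needed for the centers and step lengths. Second, the dependence on $\chi$ has not been removed. For an unperturbed set-partitioning problem, $\log\Delta$ can be of order $m\log m$, and Theorem 6.2 is then quadratic in $m$. Whether $m\log^{O(1)}n$ columns suffice for every linear program is left open.
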